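# AN ELEMENTARY PROOF OF THE IDENTIFIABILITY THEOREM FOR QUADRATIC GRAPH READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic readout $\mathbf q(X)=(X^TX,X^TMX)$ summarises a signal $X\in\mathbb R^{n\times d}$ on a graph with symmetric graph matrix $M$. Anonymous (2027) proved that its generic fibre dimension is at least $\max(d(n-d-1),0)$, with equality when $M$ has simple spectrum. We give a short proof that uses linear algebra and the constant-rank level set theorem. It needs neither Sard's theorem, properness, quotients of Lie groups, nor an ansatz for the Jacobian. The key observation is that the rank of the Jacobian at a signal of full column rank is determined by how its column space meets the eigenspaces of $M$. Generically, this can be read from $\mathbf q(X)$ itself. The same argument gives the exact generic fibre dimension for every symmetric $M$, including the case of repeated eigenvalues with $d<n$, where the earlier work gives only a lower bound.

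## 1 INTRODUCTION

A graph neural network makes a prediction about a whole graph by passing its vertex features through a *readout*. With $n$ vertices and $d$ channels, the features form a matrix $X\in\mathbb R^{n\times d}$. The signals that a readout $f$ confuses with $X$ form the *fibre* $f^{-1}(f(X))$. The dimension $\delta(f)$ of this fibre at a generic signal counts the degrees of freedom that the readout discards.

Write $\mathrm{Sym}_n$ for the real symmetric $n\times n$ matrices, and fix $M\in\mathrm{Sym}_n$, for instance an adjacency or Laplacian matrix. We study

$$\mathbf q:\mathbb R^{n\times d}\to\mathrm{Sym}_d\times\mathrm{Sym}_d,\qquad \mathbf q(X)=(X^TX,\;X^TMX).\tag{1}$$

The main theorem of Anonymous (2027, Theorem 3.4) states that

$$\delta(\mathbf q)\ \ge\ \max\big(d(n-d-1),\,0\big),\quad\text{with equality if $M$ has simple spectrum.}\tag{2}$$

This is a statement about *whole* fibres. It is therefore not enough to find the generic rank of the Jacobian, because the fibre through a point of maximal rank might contain singular points elsewhere. The original proof excludes this with a general theorem on proper polynomial maps. We instead write down a generic set using only the ranks of the matrices

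$$X^TX\qquad\text{and}\qquad X^TMX-\lambda X^TX\quad(\lambda\text{ an eigenvalue of }M).\tag{3}$$

These matrices are functions of $\mathbf q(X)$, so the set is automatically a union of fibres. For $d<n$, one commutation argument then gives the rank of the Jacobian at all of its points. Table 1 compares the two proofs.

Table 1: The ingredients of the two proofs of (2). Numbers in the middle column refer to Anonymous (2027).

| Step | Original proof | This proof |
|---|---|---|
| Generic fibres are manifolds | Properness, local normal forms, Sard's theorem and the level set theorem (Proposition 2.1, Lemmas A.1–A.6) | The level set theorem on an explicit set |
| Wide regime, $d\ge n$ | Fibres of the Gram map and orbits of compact Lie groups (Theorems 3.1, 3.2) | A right inverse of $X$ |
| Tall regime, $d<n$ | Entrywise analysis of the Jacobian at an ansatz | $XSX^T$ commutes with $M$ |
| Result for $d<n$ with repeated eigenvalues | Lower bound | Exact value |

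**Contributions.**

- We give a short, self-contained proof of (2), including the existence of $\delta(\mathbf q)$ for every $M$ (Theorem 3.1).
- The proof determines $\delta(\mathbf q)$ for arbitrary eigenvalue multiplicities when $d<n$ (Proposition 3.2).
- We deduce exactly when the bound in (2) is attained, and exactly when generic signals are locally identifiable (Corollary 3.1).

### RELATED WORK

**Quadratic readouts.** Wang & Ji (2023) use $X^TX$ for graph pooling, and Talhi et al. (2026) study the information lost by linear invariant readouts. The only earlier proof of (2) that we know of is that of Anonymous (2027). From that paper we take the definition of $\delta$, the division into two regimes, the statement of Proposition 3.1, and equation (6) for the cokernel of the Jacobian. That paper also derives a commutation relation from symmetry, for $d\times d$ matrices at its ansatz. We assume none of its results.

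**Critical points and commuting matrices.** Describing critical points by a commutation relation is a classical idea. Equation (6) is the Lagrange condition for the cost $\operatorname{tr}(SX^TMX)$ of Brockett (1991) under orthogonality constraints. The critical points of this cost are described by invariant subspaces of $M$ (see Birtea et al., 2017, §3). Multiplying such a condition by $X^T$ to turn it into a symmetry condition appears in Wen & Yin (2013). Dykema & Strawn (2006, Lemma 4.2) identify the cokernel of a Jacobian with a space of commuting matrices in their study of manifolds of tight frames. Lemma 3.1 is a calculation of the same kind.

**Compressions of symmetric matrices.** When $X^TX=I$, the matrix $X^TMX$ is a compression of $M$. The integers $k_j$ in Theorem 3.1 are the eigenvalue multiplicities that Cauchy interlacing forces on every such compression (see Fan & Pall, 1957). Our proof does not use interlacing.

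What we add to these ideas is the generic set defined through (3). Combined with the commutation argument, it controls entire fibres directly and yields the exact dimension.

## 2 GENERIC SETS AND FIBRE DIMENSION

Throughout, $n,d\ge1$. A subset of a Euclidean space is *generic* if it is open and dense. Finite intersections of generic sets are generic.

**Definition 2.1.** *A map $f:\mathbb R^a\to\mathbb R^b$ has generic fibre dimension $\delta(f)=\delta$ if $f^{-1}(f(x))$ is a $\delta$-dimensional embedded submanifold for every $x$ in some generic set.*

Any two generic sets meet, so $\delta(f)$ is unique when it exists. We use two textbook facts.

**Fact 2.1.** *The set on which a nonzero real polynomial does not vanish is generic.*

**Fact 2.2** (Lee, 2013, Theorem 5.12)**.** *Let $\mathcal G\subseteq\mathbb R^a$ be open, and let $f:\mathcal G\to\mathbb R^b$ be smooth with Jacobian of constant rank $\rho$. Then every nonempty level set of $f$ is an embedded submanifold of dimension $a-\rho$.*

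All our generic sets come from the following lemma.

**Lemma 2.1.** *Let $N\in\mathrm{Sym}_n$ and $s=\min(d,\operatorname{rank}N)$. Then*

$$\mathcal G_N=\{X\in\mathbb R^{n\times d}:\operatorname{rank}X^TNX=s\}$$

*is generic, and $\operatorname{rank}NX=s$ for every $X\in\mathcal G_N$.*

*Proof.* Every $X$ satisfies $\operatorname{rank}X^TNX\le\operatorname{rank}NX\le s$. This gives the second claim and settles the case $s=0$. For $s>0$, it shows that $\mathcal G_N$ is the set where the sum of the squared $s\times s$ minors of $X^TNX$ does not vanish. This polynomial is nonzero at any $X$ whose first $s$ columns are orthonormal eigenvectors of $N$ with nonzero eigenvalues, so Fact 2.1 applies. □

In particular, the signals in the generic set $\mathcal G_I$ have full rank $\min(n,d)$.

## 3 THE FIBRE DIMENSION OF THE QUADRATIC READOUT

**Theorem 3.1.** *Let the distinct eigenvalues of $M\in\mathrm{Sym}_n$ have multiplicities $m_1,\dots,m_\ell$, and put $k_j=\max(m_j+d-n,0)$. Then the generic fibre dimension of $\mathbf q$ exists and equals*

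$$\delta(\mathbf q)=\begin{cases}\displaystyle\sum_{j=1}^{\ell}\binom{m_j}{2}& d\ge n,\\[3mm] \displaystyle d(n-d-1)+\sum_{j=1}^{\ell}\binom{k_j+1}{2}& d<n.\end{cases}\tag{4}$$

*In particular, $\delta(\mathbf q)\ge\max(d(n-d-1),0)$, with equality when $M$ has simple spectrum.*

The last sentence follows from (4), since each sum is nonnegative and vanishes in its regime when all $m_j=1$. The two cases of (4) are Propositions 3.1 and 3.2.

**Notation 3.1.** We write $\lambda_j$ for the eigenvalue of multiplicity $m_j$, $E_j$ for its eigenspace, and $\Pi_j$ for the orthogonal projection onto $E_j$. A matrix commutes with $M$ if and only if it preserves every $E_j$, or equivalently commutes with every $\Pi_j$. For a subspace $V\subseteq\mathbb R^n$, let $\mathrm{Sym}(V)$ be the space of matrices in $\mathrm{Sym}_n$ whose columns lie in $V$. In an orthonormal basis adapted to $V\oplus V^\perp$, these are the symmetric matrices supported on the first diagonal block, so $\dim\mathrm{Sym}(V)=\binom{\dim V+1}{2}$.

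### 3.1 Wide Regime

When $d\ge n$, every signal in $\mathcal G_I$ has rank $n$, and we can solve for its fibre.

**Proposition 3.1.** *If $\operatorname{rank}X=n$, then*

$$\mathbf q^{-1}(\mathbf q(X))=\{UX: U\in O(n),\ UM=MU\}.$$

*This is an embedded copy of $O(m_1)\times\dots\times O(m_\ell)$, of dimension $\sum_j\binom{m_j}{2}$. For simple spectrum it consists of $2^n$ points.*

*Proof.* Choose $B$ with $XB=I_n$. Given $Y$ with $\mathbf q(Y)=\mathbf q(X)$, put $U=YB\in\mathbb R^{n\times n}$. Then

$$U^TU=B^TX^TXB=I,\qquad U^TMU=B^TX^TMXB=M,\qquad U^TY=B^TX^TX=X.$$

So $U$ is orthogonal, commutes with $M$, and satisfies $Y=UX$. Conversely, $\mathbf q(UX)=\mathbf q(X)$ for every orthogonal $U$ commuting with $M$.

In an orthonormal eigenbasis of $M$, these $U$ are the block diagonal matrices with blocks in $O(m_1),\dots,O(m_\ell)$. The linear map $U\mapsto UX$ is injective on $\mathbb R^{n\times n}$, so it embeds this product. □

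### 3.2 Tall Regime

When $d<n$, every signal in $\mathcal G_I$ has rank $d$. We first find the rank of the Jacobian at any such signal.

**Lemma 3.1.** *Suppose $\operatorname{rank}X=d$. Let $V$ be the column space of $X$, and let $w_j=\dim(V\cap E_j)$. Then*

$$\operatorname{rank}\mathcal D\mathbf q|_X=d(d+1)-\sum_{j=1}^{\ell}\binom{w_j+1}{2}.\tag{5}$$

*Proof.* Give the $d(d+1)$-dimensional space $\mathrm{Sym}_d\times\mathrm{Sym}_d$ the trace inner product. A pair $(R,S)$ is orthogonal to the image of $\mathcal D\mathbf q|_X$ exactly when the gradient of $Y\mapsto\operatorname{tr}(RY^TY+SY^TMY)$ vanishes at $X$. That gradient is $2(XR+MXS)$, so we need the dimension of the space of symmetric solutions of

$$XR+MXS=0.\tag{6}$$

Put $T=XSX^T$. Since $X^T$ has a right inverse, (6) is equivalent to $MT=-XRX^T$. The map $A\mapsto XAX^T$ from $\mathrm{Sym}_d$ to $\mathrm{Sym}(V)$ is injective, and hence bijective by dimension. Therefore $(R,S)\mapsto T$ identifies the solution space with

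$$\mathcal K=\{T\in\mathrm{Sym}(V): MT\in\mathrm{Sym}(V)\}.$$

If $T\in\mathcal K$, then $MT=(MT)^T=TM$, so $T$ commutes with every $\Pi_j$. Thus $T$ is the sum of the symmetric matrices $T\Pi_j=\Pi_jT$, whose columns lie in both $V$ and $E_j$. Conversely, any $T\in\mathrm{Sym}(V\cap E_j)$ satisfies $MT=\lambda_jT$ and so lies in $\mathcal K$. As the eigenspaces are independent,

$$\mathcal K=\bigoplus_{j=1}^{\ell}\mathrm{Sym}(V\cap E_j),$$

which has dimension $\sum_j\binom{w_j+1}{2}$. □

It remains to make the $w_j$ constant on a generic union of fibres.

**Proposition 3.2.** *Let $d<n$, and consider the generic set*

$$\mathcal G=\mathcal G_I\cap\mathcal G_{M-\lambda_1I}\cap\dots\cap\mathcal G_{M-\lambda_\ell I}.$$

*For every $X\in\mathcal G$, the fibre $\mathbf q^{-1}(\mathbf q(X))$ is an embedded submanifold of dimension $d(n-d-1)+\sum_j\binom{k_j+1}{2}$.*

*Proof.* Any $X\in\mathcal G$ has rank $d$, so it maps the kernel of $(M-\lambda_jI)X$ isomorphically onto $V\cap E_j$. By Lemma 2.1,

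$$w_j=d-\operatorname{rank}\big((M-\lambda_jI)X\big)=d-\min(d,\,n-m_j)=k_j.$$

By Lemma 3.1, the Jacobian therefore has constant rank $\rho=d(d+1)-\sum_j\binom{k_j+1}{2}$ on $\mathcal G$.

Membership of $\mathcal G$ depends only on the matrices (3), and hence only on $\mathbf q(X)$. So the nonempty level sets of $\mathbf q|_{\mathcal G}$ are whole fibres of $\mathbf q$. By Fact 2.2, they are embedded submanifolds of dimension $nd-\rho$. □

This completes the proof of Theorem 3.1.

### 3.3 Local Identifiability

The exact formula also gives converses to the statements about simple spectrum.

**Corollary 3.1.** *Let $M\in\mathrm{Sym}_n$.*

1. *The bound in (2) is attained if and only if $m_j\le\max(n-d,1)$ for every $j$.*
2. *We have $\delta(\mathbf q)=0$ if and only if $d\ge n-1$ and $M$ has simple spectrum. In that case the generic fibres of $\mathbf q$, and of $X\mapsto(\mathbf 1^TX,X^TX,X^TMX)$, are finite.*

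The verification is in Appendix A.

**Example 3.1.** For the cycle on $n\ge3$ vertices, the adjacency matrix and the Laplacian each have $\lfloor(n-1)/2\rfloor$ double eigenvalues, and their other eigenvalues are simple. Hence $\delta(\mathbf q)=d(n-d-1)$ for $d\le n-2$, just as for simple spectrum. For $d\ge n-1$ we get $\delta(\mathbf q)=\lfloor(n-1)/2\rfloor$.

**Example 3.2.** For $M=0$, the fibres of $\mathbf q$ are those of the Gram map $X^TX$. Formula (4) gives $nd-\binom{d+1}{2}$ for $d<n$ and $\binom n2$ for $d\ge n$, in agreement with Anonymous (2027, Proposition 3.3).

## 4 DISCUSSION

Both regimes are governed by matrices that commute with $M$. In the wide regime, the orthogonal ones parametrise the fibre. In the tall regime, the symmetric ones supported on the column space of $X$ parametrise the cokernel of the Jacobian. In particular, $\mathbf q$ is a submersion at a signal of rank $d$ exactly when no linear combination of its channels is an eigenvector of $M$.

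**Implications for GNN design.** A repeated eigenvalue of multiplicity $m$ has no effect on $\delta(\mathbf q)$ until the number of channels exceeds $n-m$. For every graph, $\delta(\mathbf q)$ has reached its final value $\sum_j\binom{m_j}{2}$ by $d=n-1$. Genericity can also be certified from the output of the readout. For simple spectrum and $d<n$, it suffices that the $n+1$ matrices in (3) are invertible.

**Assumptions and limitations.** The matrix $M$ is fixed and symmetric, so the results compare signals on a single graph. They concern exact equality of readouts and give no bound on sensitivity to noise. The features of a trained network may lie outside our generic sets, where fibres can have other dimensions or be singular.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been refereed or formally verified.

## A PROOF OF COROLLARY 3.1

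*Proof.* The bound is attained exactly when the relevant sum in (4) vanishes. For $d\ge n$, this means that every $m_j=1$. For $d<n$, it means that every $k_j=0$, that is, $m_j\le n-d$. This proves the first claim.

Next, $\delta(\mathbf q)=0$ exactly when the bound is zero and is attained. The bound is zero if and only if $d\ge n-1$, and in that range the first claim says that it is attained if and only if the spectrum is simple.

Finally, each fibre of $\mathbf q$ is closed, and it is bounded because $\operatorname{tr}X^TX$ is constant on it. A compact zero-dimensional manifold is finite. Appending the component $\mathbf 1^TX$ replaces the fibre through $X$ by a subset containing $X$, which is again finite. □
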